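# Dose Levels and the Computational Price of an Arbitrary Baseline in Single-Index Treatment Effect Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial can estimate a single-index treatment effect without modelling the baseline response, and the efficiency bound depends on the design only through the conditional covariance of the treatment. We show that when the number $p$ of covariates is large, a different feature of the design determines how many patients are needed. For Gaussian covariates, any finite set of arms and any known covariate-adjusted randomization, we define an integer $\kappa$, the design exponent. A polynomial time estimator recovers the index from $p^{\max(1,\kappa/2)}$ patients, up to logarithms, under every baseline with bounded fourth moment. Statistical query and low-degree methods fail with polynomially fewer. For nondegenerate links, $\kappa$ is determined by the least interpolation space of the set of arms. With $m+1$ dose levels, it is the smallest information exponent among the first $m$ powers of the link. Thus the most efficient dose design is computationally the worst, and two designs with identical efficiency bounds can require about $p$ and $p^{k/2}$ patients, for any $k\ge3$.

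## 1 Introduction

An individualized treatment rule depends on how the treatments differ for a given patient. It does not depend on the baseline response, which is often the more complicated function of the covariates. Many methods therefore model only the contrast between treatments, including A-learning (Murphy, 2003) and single-index methods (Song et al., 2017). Ghosh, Ma, Song and Zhong (2021) combine a single-index contrast with an arbitrary baseline and covariate-adjusted randomization. They derive locally efficient estimators for binary, continuous and categorical treatments, with the number of covariates fixed. Recent minimax theory for heterogeneous effects (Kennedy et al., 2024; Liu and Neykov, 2026) also fixes the dimension, and does not restrict computation.

With many covariates, the main difficulty is to find a starting direction. For ordinary Gaussian single-index regression this is well understood. Methods that are linear in the response are governed by the *information exponent*, the order of the first nonconstant Hermite term of the link (Dudeja and Hsu, 2018; Ben Arous et al., 2021). Transforming the response, for instance by taking powers (Lee et al., 2024), can lower this order to the *generative exponent*, which gives the sharp sample size for statistical query and low-degree methods (Damian et al., 2024). There are extensions to several indices (Damian et al., 2025; Diakonikolas et al., 2025; Latourelle-Vigeant and Misiakiewicz, 2026). Under adversarial label noise, Wang et al. (2024) give guarantees at the information exponent.

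None of these results determines the answer for a trial. An arbitrary baseline corrupts every nonlinear transformation of the response, but it is the same in all arms, so comparisons between arms may remove it. We ask which transformations survive, and how the choice of arms changes the number of patients needed.

Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Z,Y)$, where
$$Y=f(X)+Z^\top g(\beta^\top X)+\epsilon. \tag{1}$$
Here $X\sim N(0,I_p)$, $\|\beta\|=1$, $g=(g_1,\dots,g_K)^\top$, and $\epsilon$ is an independent normal error. The treatment $Z$ takes values in a finite set $\mathcal Z\subset\mathbb R^K$, which we call the design, with known probabilities $\pi_z(x)=\mathrm{pr}(Z=z\mid X=x)$. The three models of Ghosh et al. correspond to $\mathcal Z=\{0,1\}$, to dose vectors $(z,z^2,\dots,z^K)$, and to $\mathcal Z=\{0,e_1,\dots,e_K\}$.

We make four contributions. First, we define a design exponent $\kappa$ and give an estimator that attains the sample exponent $\max(1,\kappa/2)$. Second, we prove matching lower bounds for every finite design and every continuous link of polynomial growth. Third, we compute $\kappa$ from the least interpolation space of de Boor and Ron (1990). Fourth, we show that inclusion of these spaces orders designs by computational cost, and that this order can oppose the order by efficiency.

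The closest earlier results are those of Damian et al. (2024, 2025), which have no unknown baseline, and of Hermann and Holzmann (2021), who show that a regressor with $m+1$ values identifies the moments up to order $m$ in a random coefficient model. Our estimator uses tensor unfolding (Montanari and Richard, 2014), with diagonal terms removed as in Damian et al. (2025). The passage from moment matching to hardness follows Feldman et al. (2017), Diakonikolas et al. (2017) and Brennan et al. (2021). The main new step is to show that, in every design, either a polynomial identity eliminates the baseline or one baseline hides the signal in all arms at once.

Section 2 constructs the estimator and Section 3 states the general results. Sections 4 and 5 treat dose levels and categorical treatments. Examples and conclusions follow in Sections 6 and 7. The regularity conditions and proofs are in the Supplementary Material.

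## 2 Estimation of $\beta$

### 2.1 Basic estimation

Let $T\sim N(0,1)$, and let $h_k$ be the orthonormal Hermite polynomials. The information exponent of a function $\varphi$ is
$$\iota(\varphi)=\min\{k\ge1:E\{\varphi(T)h_k(T)\}\ne0\},$$
with $\iota=\infty$ for constants. Let $\mathbf H_k(x)$ be the symmetric Hermite tensor, arranged as a $p\times p^{k-1}$ matrix. It satisfies $w^\top\mathbf H_k(x)w^{\otimes(k-1)}=h_k(w^\top x)$ for unit vectors $w$.

For two arms $z,z'$, put $\tau=(z-z')^\top g$ and
$$\widetilde Y=\left\{\frac{I(Z=z)}{\pi_z(X)}-\frac{I(Z=z')}{\pi_{z'}(X)}\right\}Y .$$
For a binary treatment this is the transformed response of Ghosh et al. Since $E(\widetilde Y\mid X)=\tau(\beta^\top X)$, every unit vector $w$ satisfies
$$E\{\widetilde Y\,\mathbf H_\ell(X)w^{\otimes(\ell-1)}\}=E\{\tau(T)h_\ell(T)\}\,(w^\top\beta)^{\ell-1}\beta. \tag{2}$$
Hence one sample average turns a vector correlated with $\beta$ into an accurate estimator. Finding such a vector is harder, because $\widetilde Y$ carries no signal at Hermite orders below $\iota(\tau)$.

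### 2.2 Proposed estimator

Differencing is not the only way to remove the baseline. With $K=1$ and doses $0,1/2,1$, we have
$$(a+g)^2-2(a+g/2)^2+a^2=g^2/2$$
whatever the baseline value $a$. The information exponent of $g^2$ may be much smaller than that of $g$.

In general, let $\mathcal H_r$ be the space of functions $\varphi$ for which there are real polynomials $\psi_{z,k}$ with
$$\sum_{z\in\mathcal Z}\sum_{k=1}^r\psi_{z,k}\{a+z^\top g(t)\}\,h_k(t)=\varphi(t)\qquad\text{for all }a,t\in\mathbb R. \tag{3}$$
Such identities resemble the abelian relations of planar webs with a symmetry (Marín et al., 2006). We define the **design exponent** as
$$\kappa=\kappa(\mathcal Z,g)=\min\{r\ge1:E\varphi(T)\ne0\text{ for some }\varphi\in\mathcal H_r\}.$$
It is finite if some contrast $\tau$ is nonconstant, because $\tau h_r\in\mathcal H_r$.

The estimator does not need to know the identities (3). Choose a frequency $\xi>0$ and integers $J,L$, and split the sample into three equal parts.

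1. For each arm $z$, each $k\le\kappa$ and each of the two weights
$$W=I(Z=z)\cos(\xi Y)/\pi_z(X),\qquad W=I(Z=z)\sin(\xi Y)/\pi_z(X),$$
average $W\mathbf H_k(X)$ over the first and second parts to obtain $\widehat\Gamma_1$ and $\widehat\Gamma_2$. Let $\widehat S$ be the sum of all the matrices $(\widehat\Gamma_1\widehat\Gamma_2^\top+\widehat\Gamma_2\widehat\Gamma_1^\top)/2$.
2. Compute unit eigenvectors $w_1,\dots,w_J$ for the $J$ largest eigenvalues of $\widehat S$.
3. For each pair of arms, each $\ell\le L$ and each $j\le J$, average $\widetilde Y\mathbf H_\ell(X)w_j^{\otimes(\ell-1)}$ over the third part. Let $\widehat\beta$ be the longest of these vectors, scaled to unit length.

The running time is polynomial in $n$ and $p$.

## 3 Large sample property and lower bounds

**Theorem 1.** *Assume Conditions C1–C4 of Supplementary Material A.1. Fix a sufficiently small $\xi>0$, and then sufficiently large $J$ and $L$. If $p\to\infty$ and*
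$$n\ge p^{\max(1,\kappa/2)}(\log p)^{2\kappa+5},$$
*then $\min_\pm\|\widehat\beta\pm\beta\|=O_p(\sqrt{p/n})$, uniformly in $\beta$, the baseline and the randomization probabilities.*

We give lower bounds in two standard models of computation. A statistical query algorithm with access to $\mathrm{VSTAT}(n)$ submits functions of $(X,Z,Y)$ with values in $[0,1]$. For a function with mean $\mu$, it receives an answer within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. A statistic has degree at most $D$ if it is a sum of square integrable terms, each depending on at most $D$ patients.

**Theorem 2.** *Assume C1–C3 and $\kappa\ge3$, and fix $q\ge4$. There is a function $F$ on $\mathbb R^2$, independent of $p$ and with finite $q$th Gaussian moment, such that the following holds for the baselines*
$$f(x)=F(\beta^\top x,\theta^\top x),\qquad \beta,\theta\text{ orthonormal}.$$
*Fix $0<c<1/2$, and let $n=\lfloor p^{\kappa/2-c}\rfloor$ and $D=p^{c/(2\kappa)}$.*

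*(i) Suppose an algorithm makes at most $e^D$ queries to $\mathrm{VSTAT}(n)$ and returns a unit vector $\widehat\beta$. For some $(\beta,\theta)$ and some valid answers, $\mathrm{pr}(|\widehat\beta^\top\beta|\ge p^{-1/8})\to0$.*

*(ii) Clip the responses to $[-n,n]$, which changes the sample with probability $o(1)$. Let $P_1$ be the law of the sample when $(\beta,\theta)$ is uniformly random. Let $P_0$ be its law when each response is instead drawn, independently of the covariates, from the marginal response law of the assigned treatment. Every statistic $\Psi$ of degree at most $D$ satisfies $|E_1\Psi-E_0\Psi|=o(1)\,\mathrm{sd}_0(\Psi)$.*

The algorithm in Theorem 2 may know $g$, $F$ and $\sigma$. Together, the two theorems identify the sample exponent $\max(1,\kappa/2)$ once the bound in C4 is large enough to admit $F$.

**Remark 1.** Without a limit on computation, the order $p$ is necessary and sufficient for constant accuracy in every design. For necessity, take $f=0$. Each observation then carries at most $E(Z^\top g)^2/(2\sigma^2)$ nats about $\beta$, and Fano's inequality applies. For sufficiency, median-of-means estimates $E\{\widetilde Yh_\ell(w^\top X)\}=E(\tau h_\ell)(w^\top\beta)^\ell$ to any fixed accuracy, over a net of $9^p$ directions, from $O(p)$ patients. With $\ell=\iota(\tau)$, the direction with the largest absolute estimate is a valid start for Step 3.

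We now compute $\kappa$. The *least term* of a nonzero analytic function on $\mathbb R^K$ is the first nonzero homogeneous term of its Taylor series at the origin. Let $\Pi_{\mathcal Z}$ be the span of the least terms of the functions $s\mapsto\sum_{z\in\mathcal Z}c_ze^{z^\top s}$. De Boor and Ron (1990) introduced this space and proved that $\dim\Pi_{\mathcal Z}=|\mathcal Z|$.

**Theorem 3.** *Assume C3, and let $\kappa^*=\min\{\iota(P\circ g):P\in\Pi_{\mathcal Z}\}$. Then $\kappa\le\kappa^*$. Equality holds under the following condition:*

**(I)** *The functions $P\{g(t)\}h_k(t)$, with $P$ in a basis of $\Pi_{\mathcal Z}$ and $1\le k<\kappa^*$, are linearly independent.*

## 4 The exponent when $Z$ is a dose

Call a scalar link *transcendental* if no nonzero polynomial $Q$ satisfies $Q\{t,g(t)\}\equiv0$. Every entire function is either a polynomial or transcendental.

**Theorem 4.** *Assume C3.*

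*(i) Let $K=1$, and let $g$ be a polynomial or transcendental. For any $m+1$ distinct doses,*
$$\kappa=\min_{1\le j\le m}\iota(g^j).$$

*(ii) For any integers $k_1\ge\dots\ge k_m\ge1$, there is a smooth, compactly supported link for which every design with $j+1$ doses has $\kappa=k_j$, for $j=1,\dots,m$.*

*(iii) In the polynomial dose model with $dK+1$ distinct doses, $\Pi_{\mathcal Z}$ is spanned by $1$ and the coefficients of $z^l$ in $(s_1z+\dots+s_Kz^K)^j$, for $1\le j\le d$ and $(j-1)K<l\le jK$.*

For a bounded link, $\min_{j\ge1}\iota(g^j)$ is the generative exponent, by polynomial approximation. Part (i) therefore moves from the information exponent to the generative exponent as doses are added. By part (ii), it can do so along any path. Defilippis et al. (2026) call the first power that attains the minimum the noise sensitivity exponent. That number plus one is exactly the number of doses at which an arbitrary baseline stops raising $\kappa$.

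A quadratic dose response behaves differently. By part (iii) and Theorem 3, $2d+1$ doses give, under (I),
$$\kappa=\min_{1\le j\le d}\min\{\iota(g_2^j),\ \iota(g_1g_2^{j-1})\}.$$
The square $g_1^2$ never enters, however many doses are used. In the coefficient of $z^2$ in the squared mean response, it is confounded with $2fg_2$.

## 5 The exponent when $Z$ is categorical

**Theorem 5.** *(i) If $\mathcal Z$ consists of $K+1$ affinely independent points, then $\Pi_{\mathcal Z}$ is the space of affine functions. If $\mathcal Z=\{0,1\}^K$, it is spanned by the square-free monomials.*

*(ii) Let $\mathcal Z,\mathcal Z'\subset\mathbb R^K$ be designs with at least two arms each. If $\Pi_{\mathcal Z'}\subset\Pi_{\mathcal Z}$, then $\kappa(\mathcal Z,g)\le\kappa(\mathcal Z',g)$ for every link satisfying C3 and (I) for $\mathcal Z'$. Otherwise, for every $k\ge2$, some smooth, compactly supported link has*
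$$\kappa(\mathcal Z',g)=1,\qquad\kappa(\mathcal Z,g)=k.$$

In the categorical model of Ghosh et al., condition (I) thus gives $\kappa=\min_k\iota(g_k)$. Unrelated treatments do no better than the best single comparison, whereas a factorial design also exposes the products of the links. Condition (I) cannot be dropped: if $g_2=2g_1$, the three arms are really three doses. Theorems 1 and 2 cover such cases as well.

## 6 Examples

The efficient information derived by Ghosh et al. depends on the design only through $\mathrm{cov}(Z\mid X)$, and increases with it. The following examples compare this criterion with $\kappa$.

**Example 1.** Let $K=1$, with doses in $[0,1]$. The information is largest when half of the patients receive each extreme dose. By Theorem 4(i), this design has the largest possible $\kappa$.

For instance, take $g=h_k$ with $k\ge3$, so that the sample exponent is $k/2$. Now move a fixed fraction $\eta$ of the patients, equally from both arms, to dose $1/2$. The information is multiplied by $1-\eta$. Since $E(h_k^2h_2)=\sqrt2\,k\ne0$, the sample exponent drops to $1$. For $k=6$, the requirement falls from about $p^3$ patients to about $p$.

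**Example 2.** The factorial design $\{0,1\}^3$ and its half fraction $\{000,110,101,011\}$ both have covariance $I_3/4$ under equal allocation. Their efficiency bounds agree for every link. The half fraction is affinely independent, so by Theorem 5 there are smooth links with $\kappa=1$ for the full design and any prescribed $\kappa$ for the fraction.

## 7 Conclusion

When the baseline is arbitrary and the covariates are many, arms that add nothing to asymptotic efficiency can reduce the required sample size by any power of the dimension. The relevant property of a design is the set of polynomial identities through which it eliminates the baseline. This matters when the contrasts have no linear or quadratic Hermite component; otherwise $\kappa\le2$ already.

The results assume Gaussian covariates. As in earlier work on single-index models, the lower bounds concern restricted classes of algorithms, and they do not exclude all polynomial time methods. The hard baseline has any prescribed finite number of moments but is unbounded. We do not know the exponent for bounded baselines, or for a continuum of doses in the polynomial dose model.

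## SUPPLEMENTARY MATERIAL

### A.1 List of regularity conditions

**C1.** $X\sim N(0,I_p)$ and $\|\beta\|=1$. The error $\epsilon\sim N(0,\sigma^2)$, $\sigma>0$, is independent of $(X,Z)$.

**C2.** The probabilities $\pi_z(x)$ are known and at least $\pi_{\min}>0$.

**C3.** The set $\mathcal Z$ is finite, and $g$ is continuous with at most polynomial growth. Some contrast $(z-z')^\top g$ is nonconstant.

**C4.** $E\{f(X)^4\}\le M^4$.

The quantities $\mathcal Z,g,\sigma,\pi_{\min},M$ do not vary with $p$. Constants $C$ may depend on them, on the tuning constants and on $q$.

### A.2 Description of the space $\mathcal H_r$

Fix $r$, and put $e_{z,k}(\zeta,t)=e^{\zeta z^\top g(t)}h_k(t)$ for $z\in\mathcal Z$ and $1\le k\le r$. Consider combinations
$$u(\zeta,t)=\sum_{z,k}c_{z,k}(\zeta)e_{z,k}(\zeta,t),$$
where the $c_{z,k}$ are real Laurent polynomials. Call $u$ *regular* if it has no pole at $\zeta=0$ for any $t$.

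**Lemma 1.**

*(a) $\mathcal H_r=\{u(0,\cdot):u\text{ regular}\}$.*

*(b) If $u$ is regular, each $\zeta$-derivative of $u$ at $\zeta=i\xi$ is bounded by a polynomial in $|t|$, uniformly over real $|\xi|\le1$.*

*(c) There are regular $u_1,\dots,u_N$ such that the $u_j(0,\cdot)$ are linearly independent and, for all small $\zeta\ne0$, the $u_j(\zeta,\cdot)$ span every $e_{z,k}(\zeta,\cdot)$.*

*Proof.* (a) Positive powers of $\zeta$ in $c_{z,k}$ affect neither regularity nor $u(0,\cdot)$, so we may discard them. Match $c(\zeta)=\sum_{j\ge0}c_j\zeta^{-j}$ with the polynomial $\psi(y)=\sum_jc_jy^j/j!$, which is the constant term of $c(\zeta)e^{\zeta y}$. The left side of (3) is then the constant term of $e^{\zeta a}u(\zeta,t)$. This equals $\sum_{l\ge0}u_{-l}(t)a^l/l!$, where $u_{-l}$ is the coefficient of $\zeta^{-l}$ in $u$. It is free of $a$ exactly when $u$ is regular, and then it equals $u(0,t)$.

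(b) Write $u=\zeta^{-d}v$, where $d\ge1$ and $v$ has polynomial coefficients. Taylor's formula gives
$$u(\zeta,t)=\frac1{(d-1)!}\int_0^1(1-s)^{d-1}(\partial_\zeta^dv)(s\zeta,t)\,ds .$$
On the imaginary axis the exponentials have modulus one, so the claim follows from C3.

(c) Choose a largest subfamily $v_1,\dots,v_N$ of the $e_{z,k}$ for which there are points $t_1,\dots,t_N$ with
$$\Delta(\zeta)=\det\{v_j(\zeta,t_l)\}\not\equiv0 .$$
Bordering this determinant with any further $e_{z,k}$ and any point $t$ gives zero, by maximality. Hence the $v_j(\zeta,\cdot)$ span all the $e_{z,k}(\zeta,\cdot)$ whenever $\Delta(\zeta)\ne0$. This holds for small $\zeta\ne0$, since $\Delta$ is entire.

Suppose that the $v_j(0,\cdot)$ satisfy a real linear relation, say $\sum_jc_jv_j(0,\cdot)=0$ with $c_1=1$. Replace $v_1$ by the regular function $\zeta^{-1}\sum_jc_jv_j$. The span at $\zeta\ne0$ is unchanged, while $\Delta$ is divided by $\zeta$ and remains entire. The order of vanishing of $\Delta$ at zero is finite, so this process stops. ∎

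### A.3 Proof of Theorem 1

We use two standard facts. The Hermite tensor satisfies $E\langle\mathbf H_k(X),A\rangle^2\le\|A\|_F^2$. A polynomial $Q$ of degree $k$ in Gaussian variables satisfies $\|Q\|_s\le(s-1)^{k/2}\|Q\|_2$ for $s\ge2$.

**The population matrix.** For each weight $W$ and order $k$ in Step 1, put $\Gamma=E\{W\mathbf H_k(X)\}$, and let $S=\sum\Gamma\Gamma^\top$. Since $|E(W\mid X)|\le1$, we have $\|\Gamma\|_F\le1$. Thus $\mathrm{tr}\,S\le C_0=2|\mathcal Z|\kappa$.

Write $T=\beta^\top X$ and
$$m_{z,k}=E\{I(Z=z)e^{i\xi Y}h_k(T)/\pi_z(X)\}.$$
The inequality $\|\Gamma^\top\beta\|\ge|\beta^\top\Gamma\beta^{\otimes(k-1)}|$ gives $\beta^\top S\beta\ge\sum_{z,k}|m_{z,k}|^2$.

By Lemma 1(a), there is a regular $u$, with $r=\kappa$, such that $Eu(0,T)=1$. Model (1) gives
$$\sum_{z,k}c_{z,k}(i\xi)m_{z,k}=e^{-\sigma^2\xi^2/2}E\{e^{i\xi f(X)}u(i\xi,T)\}.$$
By Lemma 1(b), the last expectation differs from $1$ by at most
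$$\xi\|f\|_2\|u(0,T)\|_2+E|u(i\xi,T)-u(0,T)|\le C\xi .$$
Fix $\xi$ so small that this is at most $1/2$. The Cauchy–Schwarz inequality yields
$$\beta^\top S\beta\ge c_0=\frac{e^{-\sigma^2\xi^2}}{4\sum_{z,k}|c_{z,k}(i\xi)|^2}>0 . \tag{A.1}$$

**Concentration.** For independent centered $d_1\times d_2$ matrices $A_i$, Tropp (2016, Theorem I) proves
$$\Big(E\Big\|\sum_i A_i\Big\|^2\Big)^{1/2}\le\sqrt{\ell_dv}+\ell_d\big(E\max_i\|A_i\|^2\big)^{1/2}.$$
Here $\ell_d=4\{1+2\lceil\log(d_1+d_2)\rceil\}$ and $v=\max(\|\sum EA_iA_i^\top\|,\|\sum EA_i^\top A_i\|)$.

Put $R_j=\widehat\Gamma_j-\Gamma$. We apply the inequality to $R_jB^\top$, where $B$ is a fixed matrix with $p^{k-1}$ columns and at most $p^k$ rows. For unit vectors $a,b$,
$$E\|B\mathbf H_k(X)^\top a\|^2\le\|B\|_F^2,\qquad E\|\mathbf H_k(X)B^\top b\|^2\le p\|B\|^2 .$$
The weights are bounded, so $v\le C(\|B\|_F^2+p\|B\|^2)/n$. Hypercontractivity with $s=2\log n$ gives
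$$E\max_i\|\mathbf H_k(X_i)B^\top\|_F^2\le C(\log n)^kp\|B\|_F^2 .$$
Since $n\ge p$, we conclude that
$$(E\|R_jB^\top\|^2)^{1/2}\le C(\log n)^{1+k/2}\,n^{-1/2}(\|B\|_F+\sqrt p\,\|B\|). \tag{A.2}$$

Now $\widehat\Gamma_1\widehat\Gamma_2^\top-\Gamma\Gamma^\top=R_1\Gamma^\top+\Gamma R_2^\top+R_1R_2^\top$. Bound the first two terms by (A.2) with $B=\Gamma$. For the third, condition on $R_2$ and take $B=R_2$. We have $E\|R_2\|_F^2\le Cp^k/n$, and (A.2) with $B=I$ bounds $E\|R_2\|^2$. Summing over weights and orders gives
$$E\|\widehat S-S\|\le C(\log n)^{\kappa+2}\big(\sqrt{p/n}+p^{\kappa/2}/n\big)\to0 .$$

**A starting direction.** Take $J\ge4C_0/c_0$, and work on the event $\eta:=\|\widehat S-S\|\le c_0/8$. The largest eigenvalue of $\widehat S$ is at most $C_0+\eta$. All eigenvalues after the $J$th are at most $C_0/J+\eta$. Hence (A.1) gives
$$c_0-\eta\le(C_0+\eta)\sum_{j\le J}(w_j^\top\beta)^2+C_0/J+\eta .$$
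It follows that $\max_j|w_j^\top\beta|$ exceeds a positive constant.

**Refinement.** Take $L\ge\iota(\tau)$ for some nonconstant contrast $\tau$, and condition on the $w_j$. By (2), every vector in Step 3 has mean proportional to $\beta$. At least one of these means has length bounded away from zero. By C4 and hypercontractivity,
$$E\|\widetilde Y\mathbf H_\ell(X)w_j^{\otimes(\ell-1)}\|^2\le3^\ell p\,\|\widetilde Y\|_4^2\le Cp .$$
There are boundedly many vectors, so all are within $O_p(\sqrt{p/n})$ of their means. The longest is therefore bounded away from zero in length and within $O_p(\sqrt{p/n})$ of a multiple of $\beta$. Normalizing it proves the theorem. ∎

### A.4 Construction of the hard baseline

Put $r=\kappa-1$.

**Lemma 2.** *There is a conditional density $\nu(a\mid t)$ with the following property. If $A$ given $T$ has this density, then $E|A|^q<\infty$ and*
$$E\{h_k(T)\mid A+z^\top g(T)\}=0\qquad(z\in\mathcal Z,\ 1\le k\le r).$$

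*Proof.* Take $u_1,\dots,u_N$ from Lemma 1(c). The functions $u_j(0,\cdot)$ are continuous and linearly independent, so they remain independent on some compact interval. Hence there are bounded real functions $b_1,\dots,b_N$ with $E\{u_j(0,T)b_l(T)\}=I(j=l)$. Define
$$B_{jl}(\xi)=E\{u_j(i\xi,T)b_l(T)\},\qquad m_j(\xi)=Eu_j(i\xi,T).$$
These are smooth by Lemma 1(b). We have $B(0)=I$. Since $r<\kappa$, Lemma 1(a) gives $m(0)=0$.

Thus $\gamma(\xi)=-B(\xi)^{-1}m(\xi)$ is smooth near zero, with $\gamma(0)=0$ and $\gamma(-\xi)=\overline{\gamma(\xi)}$. By construction, $E[\{1+\gamma(\xi)^\top b(T)\}u_j(i\xi,T)]=0$ for all $j$. Lemma 1(c) now gives $\xi_0>0$ such that
$$E[\{1+\gamma(\xi)^\top b(T)\}e^{i\xi z^\top g(T)}h_k(T)]=0\qquad(0<|\xi|\le\xi_0) \tag{A.3}$$
for all $z$ and $1\le k\le r$.

We convert the factor in braces into a characteristic function by using a band-limited density, as in lower bounds for deconvolution. Fix an integer $s$ with $2s>q+1$, write $\mathrm{sinc}\,x=x^{-1}\sin x$, and let
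$$w(a)\propto\sum_{j=-1}^1\mathrm{sinc}^{2s}\{a/(2s)+j\}$$
be a probability density. The three summands have no common zero, so $w(a)\asymp(1+|a|)^{-2s}$. Its characteristic function $\widehat w$ vanishes outside $[-1,1]$.

Let $\chi$ be a smooth even function, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Take $\Lambda\ge2/\xi_0$. Since $\gamma(0)=0$, the function $\chi(\xi)\gamma_l(\xi/\Lambda)$ and each of its derivatives are $O(1/\Lambda)$. It is therefore the Fourier transform of a real function $\rho_l$ satisfying
$$|\rho_l(a)|\le C\Lambda^{-1}(1+|a|)^{-2s},\qquad\int\rho_l=0 .$$
Consequently $|\rho_l*w|\le C\Lambda^{-1}w$. For a sufficiently large fixed $\Lambda$, the function
$$\nu_0(a\mid t)=w(a)+\sum_lb_l(t)(\rho_l*w)(a)$$
is a probability density lying between $w/2$ and $2w$.

Let $A/\Lambda$ have conditional density $\nu_0$. Then $E|A|^q<\infty$. The conditional characteristic function of $A$ is $\widehat w(\Lambda\xi)\{1+\gamma(\xi)^\top b(t)\}$ for $|\xi|\le1/\Lambda$, and zero elsewhere. By (A.3) and $Eh_k(T)=0$,
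$$E[e^{i\xi\{A+z^\top g(T)\}}h_k(T)]=0\qquad\text{for every real }\xi .$$
Uniqueness of Fourier transforms proves the lemma. ∎

The baseline must be a deterministic function of $X$. Let $V\sim N(0,1)$ be independent of $T$, and consider the atomless vector measure
$$G\mapsto E\{I(V\in G)(1,h_1(V),\dots,h_r(V))\}.$$
By Lyapunov's convexity theorem, every Borel set splits into two parts of equal vector measure. Split $\mathbb R$ repeatedly in this way, and use the successive choices as the binary digits of a function $\upsilon$. Then $\upsilon(V)$ is uniform on $[0,1]$, and $E\{h_l(V)\mid\upsilon(V)\}=0$ for $1\le l\le r$.

Let $F(t,v)$ be the $\upsilon(v)$-quantile of $\nu(\cdot\mid t)$, set to zero on the null set where $\upsilon(v)\in\{0,1\}$. Put $Y(z)=F(T,V)+z^\top g(T)+\epsilon$. Then
$$E\{h_j(T)h_l(V)\mid Y(z)\}=0\qquad(1\le j+l\le r). \tag{A.4}$$
For $l\ge1$, this follows by conditioning on $(T,\upsilon(V),\epsilon)$. For $l=0$, it follows from Lemma 2 and the independence of $\epsilon$.

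### A.5 Proof of Theorem 2

**Correlation of likelihood ratios.** Write $U=(\beta,\theta)$ for the $p\times2$ frame. Let $\lambda_z$ be the law of $Y(z)$ after clipping to $[-n,n]$. It does not depend on $U$. Let $\ell_z(y\mid U^\top x)$ be the conditional density of the clipped response with respect to $\lambda_z$. Then
$$L_U(x,z,y)=\ell_z(y\mid U^\top x)-1$$
is the centered likelihood ratio of one clipped observation against $P_0$. Clipping affects an observation with probability at most $Cn^{-4}$, because $q\ge4$.

Let $\langle\cdot,\cdot\rangle_*$ be the inner product obtained from $P_0$ by replacing every $\pi_z(x)$ with $1$. Its norm dominates the $L^2(P_0)$ norm, and the same holds for tensor powers. We claim that, for $\delta\le1/2$,
$$\|L_U\|_*^2\le Cn,\qquad|\langle L_U,L_{U'}\rangle_*|\le C\delta^\kappa\quad\text{if }\|U^\top U'\|\le\delta . \tag{A.5}$$

For the first bound, $E\ell_z(y\mid U^\top X)=1$ gives
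$$\int E\ell_z^2\,d\lambda_z\le\int\sup_x\ell_z\,d\lambda_z\le2+\frac{2n}{\sqrt{2\pi}\sigma},$$
where the term $2$ accounts for the two atoms.

For the second, expand $\ell_z(y\mid\cdot)-1$ in bivariate Hermite polynomials. The coefficient of $h_jh_l$ is the conditional mean of $h_j(T)h_l(V)$ given the clipped response. Its $L^2(\lambda_z)$ norm is at most one, and it vanishes for $j+l<\kappa$ by (A.4). Components of different degrees are orthogonal, also across frames. A component of degree $k$ with symmetric coefficient tensor $A$ contributes
$$\langle A,(U^\top U')^{\otimes k}A\rangle,$$
which is at most $\delta^k\|A\|_F^2$ in absolute value. The total is therefore at most $|\mathcal Z|\sum_{k\ge\kappa}(k+1)\delta^k$, proving (A.5).

Set $\delta=p^{-1/2+c/(2\kappa)}$, so that $n\delta^\kappa\le p^{-c/2}$ and $p\delta^2=D^2$. For independent uniform frames, the spherical tail bound applied to the four entries of $U^\top U'$ gives
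$$\mathrm{pr}(\|U^\top U'\|>\delta)\le8e^{-D^2/8}. \tag{A.6}$$

**Part (i).** By (A.6), there are $N=\lfloor e^{D^2/20}\rfloor$ frames with $\|U_i^\top U_j\|\le\delta$ for all $i\ne j$. Given a query $Q$, let $\bar Q$ be its composition with clipping. The oracle answers $\mu_0=E_0\bar Q$ whenever this answer is valid.

Suppose the answer is invalid for frame $i$. Put $\mu=E_iQ$ and $\Delta=|\mu-\mu_0|$. Then $\Delta>1/n$ and $\mu(1-\mu)<n\Delta^2$, so
$$\mathrm{var}_0(\bar Q)\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le2n\Delta^2 .$$
For large $p$, clipping changes $\mu$ by at most $1/(2n)$. Hence
$$|E_0\{L_{U_i}(\bar Q-\mu_0)\}|\ge\Delta/2\ge\mathrm{sd}_0(\bar Q)/\sqrt{8n},$$
and in particular $\mathrm{sd}_0(\bar Q)>0$.

Suppose this happens for $N'$ frames. Sum over them with suitable signs, and apply the Cauchy–Schwarz inequality and (A.5). This gives
$$\frac{N'^2}{8n}\le CN'n+CN'^2\delta^\kappa .$$
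Since $n\delta^\kappa\to0$, it follows that $N'\le Cn^2$.

Fix the algorithm's random seed, and run it with the answers $\mu_0$. All these answers are valid except for at most $Cn^2e^D=o(N)$ frames. The remaining frames all lead to the same output $\widehat\beta$.

If $N''$ frames satisfy $|\widehat\beta^\top\beta_i|\ge\sqrt{2\delta}$, a signed sum of their $\beta_i$ gives $2\delta N''^2\le N''+\delta N''^2$. Thus $N''\le1/\delta=o(N)$. For large $p$ we have $\sqrt{2\delta}\le p^{-1/8}$. Averaging over the seed and the frames proves (i).

**Part (ii).** Write $O_i$ for the $i$th clipped observation. The likelihood ratio of the sample is
$$\sum_{I\subset\{1,\dots,n\}}E_U\prod_{i\in I}L_U(O_i).$$
Its terms are orthogonal under $P_0$, and those with $|I|>D$ are orthogonal to $\Psi$. Hence $|E_1\Psi-E_0\Psi|^2$ is at most $\mathrm{var}_0(\Psi)$ times
$$\sum_{1\le j\le D}\binom nj\|E_UL_U^{\otimes j}\|_*^2=\sum_{1\le j\le D}\binom njE_{U,U'}\langle L_U,L_{U'}\rangle_*^j .$$
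By (A.5) and (A.6), this sum is at most
$$\sum_{1\le j\le D}\{(Cn\delta^\kappa)^j+8(Cn^2)^je^{-D^2/8}\}.$$
It tends to zero because $n\delta^\kappa\to0$ and $\log n=o(D)$. ∎

### A.6 Proof of Theorem 3

Choose exponential sums $E_1,\dots,E_{|\mathcal Z|}$ whose least terms $P_j$, of degrees $d_j$, form a basis of $\Pi_{\mathcal Z}$. The $E_j$ are linearly independent, since the lowest degree part of a relation among them would be a relation among the $P_j$. They therefore span every $e^{z^\top s}$, $z\in\mathcal Z$.

The functions
$$u_{j,k}(\zeta,t)=\zeta^{-d_j}E_j\{\zeta g(t)\}h_k(t)$$
are regular, and $u_{j,k}(0,\cdot)=(P_j\circ g)h_k$. Lemma 1(a) gives $\kappa\le\kappa^*$.

Now assume (I), and let $r<\kappa^*$. Every regular $u$ is a combination of the $u_{j,k}$, $k\le r$, with Laurent polynomial coefficients. These coefficients have no pole. Otherwise the coefficient of the most negative power of $\zeta$ would be a nontrivial relation among the $(P_j\circ g)h_k$, contrary to (I). Hence $\mathcal H_r$ is spanned by the $(P_j\circ g)h_k$ with $k\le r$. All of these have mean zero, so $\kappa>r$. ∎

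### A.7 Proofs of Theorems 4 and 5

We first construct links with prescribed Hermite moments. Below, $\alpha$ is a multi-index in $\mathbb N^K$.

**Lemma 3.** *Let $v_{\alpha,k}$, $1\le|\alpha|\le d$, $1\le k\le R$, be real numbers. There are $\eta>0$ and a smooth, compactly supported $g$ such that*
$$E\{g(T)^\alpha h_k(T)\}=\eta v_{\alpha,k}$$
*for all these indices, and the functions $g^\alpha h_k$, $0\le|\alpha|\le d$, $1\le k\le R$, are linearly independent.*

*Proof.* Let $e(t,y)$ be the vector with entries $y^\alpha h_k(t)$, $1\le|\alpha|\le d$, $1\le k\le R$. Suppose a linear functional is nonnegative on all these vectors. For each $y$, it gives a nonnegative polynomial in $t$ with Gaussian mean zero, so the functional is zero. Hence the vectors generate the whole space as a convex cone.

We can therefore choose finitely many $e(t_i,y_i)$ whose convex hull contains zero in its interior. After a small perturbation, the $t_i$ are distinct. Every vector is a combination of the $e(t_i,y_i)$ with strictly positive coefficients.

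Take a smooth $b\ge0$, supported in $[-1,1]$, with $b(0)=1$. Put $g(t)=\sum_iy_ib\{(t-t_i)/\omega_i\}$. For small positive widths $\omega_i$, the supports are disjoint, and
$$E\{g(T)^\alpha h_k(T)\}=\Phi_{\alpha,k}(\omega):=\sum_i\omega_iy_i^\alpha\int b(s)^{|\alpha|}(h_k\phi)(t_i+\omega_is)\,ds,$$
where $\phi$ is the standard normal density.

The map $\Phi$ is smooth for all real $\omega$, and $\Phi(0)=0$. The columns of its derivative at zero are the $e(t_i,y_i)$, up to positive scalings of rows and columns. This derivative is therefore onto, and it maps some strictly positive vector $\omega^0$ to $v$. The implicit function theorem gives $\omega(\eta)=\eta\omega^0+O(\eta^2)$ with $\Phi\{\omega(\eta)\}=\eta v$. For small $\eta>0$, these widths are small and positive.

Finally, consider a linear relation among the $g^\alpha h_k$. Evaluating it outside the support of $g$ shows that the coefficients with $\alpha=0$ vanish. Evaluating it at the points $t_i$, where $g(t_i)=y_i$, shows that the others vanish. ∎

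**Proof of Theorem 4.** We begin with (iii). Fix $j\le d$ and $(j-1)K<l\le jK$. By Lagrange interpolation, there are weights on the doses with
$$\sum_zc_zz^{l'}=I(l'=l),\qquad0\le l'\le dK .$$
For $j'\le d$, the term of degree $j'$ in $\sum_zc_z\exp(s_1z+\dots+s_Kz^K)$ is the coefficient of $z^l$ in $(s_1z+\dots+s_Kz^K)^{j'}/j'!$. It vanishes for $j'<j$. For $j'=j$ it is nonzero, since it contains the monomial $s_K^{j-1}s_{l-(j-1)K}$.

Different values of $l$ give polynomials with no monomial in common. Together with $1$, we have found $dK+1$ independent elements of $\Pi_{\mathcal Z}$. They span it, by its dimension.

For (i), the case $K=1$ of (iii) shows that $\Pi_{\mathcal Z}$ consists of all polynomials of degree at most $m$. Condition (I) is immediate for a transcendental link. For a polynomial link, $k<\kappa^*\le\iota(g)\le\deg g$, so the functions $g^jh_k$ in (I) have distinct degrees. Theorem 3 applies in both cases.

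For (ii), apply Lemma 3 with $K=1$, $d=m$, $R=k_1$ and $v_{j,k}=I(k=k_j)$. Then $\iota(g^j)=k_j$ and (I) holds, so Theorem 3 gives the claim. ∎

**Proof of Theorem 5.** For (i), note that $\Pi_{\mathcal Z}$ contains $1$ and every $(z-z')^\top s$. For an affinely independent design, these span a space of the full dimension $K+1$. For $\{0,1\}^K$, the function $\prod_{k\in I}(e^{s_k}-1)$ has least term $\prod_{k\in I}s_k$. These $2^K$ monomials again exhaust the dimension.

For (ii), if $\Pi_{\mathcal Z'}\subset\Pi_{\mathcal Z}$, Theorem 3 gives
$$\kappa(\mathcal Z,g)\le\kappa^*(\mathcal Z,g)\le\kappa^*(\mathcal Z',g)=\kappa(\mathcal Z',g).$$
Otherwise, choose $d$ so that both spaces consist of polynomials of degree at most $d$. Take a linear functional $\mathcal L$ on these polynomials that vanishes on $\Pi_{\mathcal Z}$ but not on $\Pi_{\mathcal Z'}$. Take another, $\mathcal L'$, that vanishes on constants but not on $\Pi_{\mathcal Z}$. Lemma 3, with $R=k$, gives a link satisfying C3 and (I) for both designs, with
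$$E\{P(g(T))h_l(T)\}=\begin{cases}\eta\,\mathcal L(P),&1\le l<k,\\ \eta\,\mathcal L'(P),&l=k.\end{cases}$$
By Theorem 3, $\kappa(\mathcal Z',g)=1$ and $\kappa(\mathcal Z,g)=k$. ∎
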